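\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator*{\extr}{extr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ea}{\mathbb{E}_{\alpha}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ntr}{\overline{\mathrm{tr}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\title{Shifting the field: a short proof of the learning curves\\ for imbalanced classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

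\begin{abstract}
Loffredo, Pastore, Cocco and Monasson used the replica method to compute the high-dimensional test performance of a spherical hinge-loss classifier trained on two imbalanced classes of correlated categorical data. We give a short rigorous proof of their formula under their two hypotheses, negligible higher cumulants and strict convexity, which we state in precise form. The proof works directly on the discrete data. Once a weak Gaussian field is added to the loss, inserting a training point amounts to translating the field, and the likelihood ratio of this translation has bounded second moment. This one estimate gives both concentration and linear response. The saddle-point equations then follow by multiplying the optimality condition by three vectors. No Gaussian comparison theorem, message passing, interpolation or random matrix theory is used.
\end{abstract}

\section{Introduction}

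In the classification of biological sequences, images or text, the inputs are often strings of discrete symbols, and one class is often much rarer than the other. Deciding how to rebalance such a training set requires knowing how the error on each class depends on the two class sizes. \citet[Proposition~2.1]{lpcm} answered this question for linear classifiers in high dimension. They found that the score of a test point is Gaussian, with a mean and a variance fixed by a saddle point in eight variables.

Their derivation relies on the replica trick and on a replica-symmetric Ansatz. A proof has to deal with discrete and dependent coordinates, a loss with a kink, a spherical constraint and an unpenalized bias. We show that a short cavity argument handles all four.

\paragraph{Summary of the main results.}
In Sec.~\ref{sec:setting} we formalize the hypotheses and state the result, Proposition~\ref{prop:main}. It holds for any alphabet size and imbalance ratio, and for correlated sites. It gives the order parameters, the test metrics and the zero-temperature free energy, together with existence and uniqueness of the saddle point.

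In Sec.~\ref{sec:outline} we describe the mechanism of the proof. The complete argument is in Appendices~\ref{app:cavity} and~\ref{app:metrics}. Its external inputs are four general inequalities of probability theory, stated in Appendix~\ref{app:tools}.

\paragraph{Related works.}
The established rigorous route to formulas of this kind has three stages. One first solves the problem for Gaussian mixtures, by the convex Gaussian min-max theorem \citep{tah,mignacco} or by approximate message passing \citep{loureiro}. One then transfers the answer to non-Gaussian data by an interpolation theorem \citep{ms,dandi}. Finally, one verifies that the minimizer is delocalized, as that theorem requires. We know of no paper that carries out these stages for the present model.

Direct leave-one-out analyses avoid the transfer. Those of \citet{elkaroui} and \citet{mailiao} expand a smooth loss and control the inverse Hessian, for data built from independent factors. The closest work to ours is \citet{zhang}. They add a Gaussian field, measure the response by the almost-everywhere Jacobian of the minimizer, and allow general convex penalties. We use the same two devices. Their proof continues with a central limit theorem for the estimator, a Hamilton--Jacobi equation along an interpolation path, and a separate existence theorem for the fixed point; none of these is needed here. They also assume a $C^4$ loss and a Poincar\'e inequality for the data, which exclude the hinge and categorical inputs.

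Several other ingredients have earlier sources. The cavity method for the perceptron is due to \citet{mezard}, and \citet{st} combined it rigorously with convexity and a weak random field. That a random linear term can mask one sample is the idea behind objective perturbation in differential privacy \citep{cms}. Our uniqueness lemma is a monotonicity version of the Hilbert-space approach of \citet{mrsy} and \citet{bk}. The link between Gaussian projections and concentrated norms goes back at least to \citet{df}, and splitting a vector into a sparse and a spread part is familiar from \citet{rv}. Our contribution is to assemble these ideas so that the optimality condition alone closes the equations.

\begin{table}[ht]
\centering
\caption{Main symbols.}
\medskip
\begin{tabular}{ll}
\toprule
$L$, $Q$ & number of sites and of symbols per site\\
$\alpha^\pm$, $\varphi^\pm$ & training points per site and test fraction of each class\\
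$M$, $\delta$, $C$ & center, rescaled separation and covariance of the classes\\
$J$, $b$, $\kappa$ & weights, bias and margin\\
$Z$ & a standard normal variable\\
$\|\cdot\|$ & Euclidean norm of a vector, operator norm of a matrix\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical setting}\label{sec:setting}

Fix $Q\ge2$ and $\kappa,\alpha^+,\alpha^->0$. A data point is a string of $L$ symbols, one-hot encoded as $s\in\{0,1\}^{L\times Q}$. The training points $s^\mu$ are independent. Of these, $P$ come from the class $y_\mu=+1$ and $N$ from the class $y_\mu=-1$, where $P/L\to\alpha^+$ and $N/L\to\alpha^-$ as $L\to\infty$. The class moments are
\[
\E_\pm s=M\pm\frac{\delta}{2\sqrt L},\qquad \|\mathrm{Cov}_\pm(s)-C\|\to0,\qquad C\succeq0 .
\]
This includes equal covariances. We allow a vanishing difference because the variance of a binary coordinate is determined by its mean.

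The classifier has score $\Delta(s)=J\cdot(s-M)/\sqrt L-b$. Measuring the bias from $M$ is the change of variable made in Appendix~A.1 of \citet{lpcm}. Training solves
\begin{equation}\label{eq:erm}
(J^\star,b^\star)\in\operatorname*{arg\,min}_{J\in\mathcal S,\ b\in\R}\cL(J,b),\qquad
\cL(J,b)=\sum_\mu\big(\kappa-y_\mu\Delta(s^\mu)\big)_+ ,
\end{equation}
where $\mathcal S$ is the sphere $\|J\|^2=LQ$ in the subspace $V=\{J:\sum_tJ_i(t)=0\text{ for all }i\}$.

Call a sequence of vectors $w\in\R^{LQ}$ \emph{flat} if $\|w\|$ is bounded and $\|w\|_\infty\to0$. Our hypotheses on the data are the following.
\begin{description}
\item[(H1) Scaling.] $\|C\|$ and $\|\delta\|_\infty$ are bounded. For every continuous $f$, the quantities $L^{-1}\tr f(C)$ and $L^{-1}\delta^\top f(C)\delta$ converge, and $\lim L^{-1}\tr C>0$.
\item[(H2) Negligible higher cumulants.] The characteristic functions $\phi_\pm(w)=\E_\pm e^{iw\cdot(s-\E_\pm s)}$ satisfy, along every flat sequence,
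\[
\big\|\nabla\phi_\pm(w)-\nabla e^{-w^\top Cw/2}\big\|\to0 .
\]
\end{description}
The replica calculation replaces $\phi_\pm$ by its Gaussian truncation at all weights. Appendix~\ref{app:cumulants} shows that (H2) asks for less than this. It also shows that (H2) holds whenever the cumulants are summable, for instance for independent sites or finite-range dependence.

\subsection{Statistical mechanics of the minimizer}

Let $\Omega=\int\dd b\,\dd\mu(J)\,e^{-\beta\cL(J,b)}$, where $\dd\mu$ is the uniform probability measure on $\mathcal S$. Let $\Delta^\pm$ be the score that $(J^\star,b^\star)$ gives to a fresh point of class $\pm$.

\begin{proposition}\label{prop:main}
Assume (H1), (H2) and the convexity hypothesis (H3) below. Then the function $G=G_S+\alpha^+G_++\alpha^-G_-$ of $(b,r,q,x,\hat k,\hat r,\hat q,\hat x)$ has exactly one stationary point with $q,x,\hat k,\hat x>0$. Write $\extr G$ for its value there. For any measurable choice of minimizer in \eqref{eq:erm}, the following hold.
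\begin{enumerate}
\item[(i)] In probability, $\big(J^{\star\top}CJ^\star/L,\ J^\star\cdot\delta/L,\ b^\star\big)\to(q,r,b)$.
\item[(ii)] Given the training set, $\Delta^\pm$ is asymptotically $\mathcal N(\pm r/2-b,\,q)$. More precisely, if $g(y,\cdot)$ is Borel, almost everywhere continuous and of at most quadratic growth, then in probability
\[
\sum_{y=\pm}\varphi^y\,\E\big[g(y,\Delta^y)\mid\text{training set}\big]\ \to\ \sum_{y=\pm}\varphi^y\,\E\, g\big(y,\ yr/2-b+\sqrt q\,Z\big).
\]
\item[(iii)] In mean, $\cL(J^\star,b^\star)/L\to-\frac12\extr G$. Moreover, as $L,\beta\to\infty$ at any relative rate,
\[
\E\log\Omega\sim\frac{\beta L}{2}\extr\big(G_S+\alpha^+G_++\alpha^-G_-\big).
\]
\end{enumerate}
\end{proposition}

The functions in the statement are those of \citet{lpcm}. With $\cK_\pm=\kappa-r/2\pm b$, $H(z)=\frac12\erfc(z/\sqrt2)$ and $A=\hat kI+\hat xC$, they read
\begin{align}
G_\pm={}&-\sqrt{\frac q{2\pi}}\Big(\frac{x-\cK_\pm}{x}e^{-\frac{(x-\cK_\pm)^2}{2q}}+\frac{\cK_\pm}{x}e^{-\frac{\cK_\pm^2}{2q}}\Big)\notag\\
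&+\frac{(x-\cK_\pm)^2+q}{x}H\Big(\frac{x-\cK_\pm}{\sqrt q}\Big)-\frac{\cK_\pm^2+q}{x}H\Big(\frac{-\cK_\pm}{\sqrt q}\Big),\label{eq:Gpm}\\
G_S={}&Q\hat k+\hat xq+\hat qx+2\hat rr+\lim_{L\to\infty}\Big(\frac{\hat r^2}{L}\delta^\top A^{-1}\delta-\frac{\hat q}{L}\tr(A^{-1}C)\Big).\label{eq:GS}
\end{align}
We call a stationary point with $q,x,\hat k,\hat x>0$ \emph{regular}.

The second hypothesis of \citet{lpcm} is that \eqref{eq:erm} is strictly convex. The sphere is not convex and the hinge is piecewise linear, so we read this as strict convexity of the Lagrangian in $J$. That is, the multiplier of the spherical constraint is positive; compare the effectively convex phase of \citet{franz}. The condition can be imposed on the optimization problem or on the equations, and either form suffices.
\begin{description}
\item[(H3) Strict convexity.] At least one of the following holds.
\begin{enumerate}
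\item[(a)] There is $c>0$ such that, with probability tending to one, some solution of \eqref{eq:erm} is an unconstrained minimizer of $\cL+\frac\lambda2\|J\|^2$ for a data-dependent $\lambda\ge c$, and has $J^{\star\top}CJ^\star\ge cL$.
\item[(b)] $G$ has a regular stationary point.
\end{enumerate}
\end{description}
The last requirement in (a) excludes $q=0$, where \eqref{eq:Gpm} is undefined. It is automatic if $C$ is uniformly positive definite on $V$.

The limits in (H1) are only a convenience. If the equations at finite $L$ have solutions in a compact set of regular points, then passing to subsequences gives (i)--(iii) with these $L$-dependent solutions.

\subsection{Performance metrics}

Step functions are allowed in (ii). At threshold $\gamma$, the true and false positive rates therefore converge to $H\big((\gamma+b\mp r/2)/\sqrt q\big)$, and these limits determine the confusion matrix. For example, the balanced accuracy and the area under the ROC curve satisfy
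\[
\mathrm{BA}\to\frac12H\Big(\frac{b-r/2}{\sqrt q}\Big)+\frac12H\Big(\frac{-b-r/2}{\sqrt q}\Big),\qquad
\mathrm{AUC}\to H\Big(\frac{-r}{\sqrt{2q}}\Big).
\]

\section{Outline of the cavity argument}\label{sec:outline}

Put $w=J/\sqrt L$ and $a_\mu=y_\mu(s^\mu-M)$. Relax the sphere to a ball, add a ridge term, round the kink of the hinge, and add a field term $-\eps h\cdot w$ with $h\sim\mathcal N(0,I/L)$. The minimizer $\hat w$ then satisfies
\[
\lambda\hat w=\frac1L\sum_\mu u_\mu a_\mu+\eps h,\qquad 0\le u_\mu\le1 .
\]
In this equation, sample $\mu$ acts exactly like the translation $h\mapsto h+u_\mu a_\mu/(\eps L)$. At fixed $\eps$, this moves $h$ by a bounded number of standard deviations. An estimate for the system without sample $\mu$, where $a_\mu$ is independent of everything else, thus remains valid while the sample is being inserted. Concentration and linear response follow (Lemma~\ref{lem:response}), and the monotonicity of the response shows that $\hat w$ is flat (Lemma~\ref{lem:flat}).

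We then multiply the equation by $f(C)\delta$, $f(C)h$ and $f(C)\hat w$. These three products give the equations for $r$, $x$ and $q$ (Lemma~\ref{lem:equations}). The second product is what replaces the usual random-matrix analysis of the Hessian. Finally, convexity lets us send $\eps\to0$.

\section{Discussion and perspectives}

Beyond the first two moments and the boundedness of the coordinates, the proof uses the law of the data only through Lemma~\ref{lem:data}, which concerns a single data point. This explains why the learning curves depend only on $\delta$ and $C$. The argument gives no rate of convergence, since (H2) contains none.

After their proposition, \citet{lpcm} remark that in the zero-loss phase the functions \eqref{eq:Gpm} and \eqref{eq:GS} should be replaced by different ones. There the minimizer on the sphere is not unique, and those other functions describe the volume of the solution set. We do not treat that volume problem, nor the non-convex phase. The SVM variant, which selects one weight vector also for separable data, is covered in Appendix~\ref{app:svm}.

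\begin{thebibliography}{99}\small

\bibitem[Bellec and Koriyama(2023)]{bk}
Bellec, P.~C. and Koriyama, T. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254, 2023.

\bibitem[Bellec and Zhang(2021)]{bz}
Bellec, P.~C. and Zhang, C.-H. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.}, 49, 2021.

\bibitem[Boucheron et~al.(2013)]{blm}
Boucheron, S., Lugosi, G., and Massart, P. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Chaudhuri et~al.(2011)]{cms}
Chaudhuri, K., Monteleoni, C., and Sarwate, A.~D. Differentially private empirical risk minimization. \emph{J. Mach. Learn. Res.}, 12, 2011.

\bibitem[Dandi et~al.(2023)]{dandi}
Dandi, Y., Stephan, L., Krzakala, F., Loureiro, B., and Zdeborov\'a, L. Universality laws for Gaussian mixtures in generalized linear models. \emph{NeurIPS}, 2023. arXiv:2302.08933.

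\bibitem[Diaconis and Freedman(1984)]{df}
Diaconis, P. and Freedman, D. Asymptotics of graphical projection pursuit. \emph{Ann. Statist.}, 12, 1984.

\bibitem[El~Karoui(2018)]{elkaroui}
El~Karoui, N. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probab. Theory Related Fields}, 170, 2018.

\bibitem[Franz et~al.(2019)]{franz}
Franz, S., Sclocchi, A., and Urbani, P. Critical jammed phase of the linear perceptron. \emph{Phys. Rev. Lett.}, 123:115702, 2019.

\bibitem[Ledoux and Talagrand(1991)]{lt}
Ledoux, M. and Talagrand, M. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Loffredo et~al.(2024)]{lpcm}
Loffredo, E., Pastore, M., Cocco, S., and Monasson, R. Restoring balance: principled under/oversampling of data for optimal classification. arXiv:2405.09535, 2024.

\bibitem[Loureiro et~al.(2021)]{loureiro}
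Loureiro, B., Sicuro, G., Gerbelot, C., Pacco, A., Krzakala, F., and Zdeborov\'a, L. Learning Gaussian mixtures with generalised linear models: precise asymptotics in high-dimensions. \emph{NeurIPS}, 2021. arXiv:2106.03791.

\bibitem[Mai and Liao(2024)]{mailiao}
Mai, X. and Liao, Z. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. arXiv:2410.05609, 2024.

\bibitem[M\'ezard(1989)]{mezard}
M\'ezard, M. The space of interactions in neural networks: Gardner's computation with the cavity method. \emph{J. Phys. A}, 22:2181, 1989.

\bibitem[Mignacco et~al.(2020)]{mignacco}
Mignacco, F., Krzakala, F., Lu, Y.~M., Urbani, P., and Zdeborov\'a, L. The role of regularization in classification of high-dimensional noisy Gaussian mixture. \emph{ICML}, 2020.

\bibitem[Montanari et~al.(2019)]{mrsy}
Montanari, A., Ruan, F., Sohn, Y., and Yan, J. The generalization error of max-margin linear classifiers. arXiv:1911.01544, 2019.

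\bibitem[Montanari and Saeed(2022)]{ms}
Montanari, A. and Saeed, B. Universality of empirical risk minimization. \emph{COLT}, 2022. arXiv:2202.08832, revised 2026.

\bibitem[Rudelson and Vershynin(2008)]{rv}
Rudelson, M. and Vershynin, R. The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.}, 218, 2008.

\bibitem[Shcherbina and Tirozzi(2003)]{st}
Shcherbina, M. and Tirozzi, B. Rigorous solution of the Gardner problem. \emph{Comm. Math. Phys.}, 234, 2003.

\bibitem[Thrampoulidis et~al.(2018)]{tah}
Thrampoulidis, C., Abbasi, E., and Hassibi, B. Precise error analysis of regularized M-estimators in high dimensions. \emph{IEEE Trans. Inform. Theory}, 64, 2018.

\bibitem[Zhang et~al.(2026)]{zhang}
Zhang, T., Louart, C., Tiomoko, M., and Liao, Z. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754, 2026.

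\end{thebibliography}

\appendix

\section{Details on the cavity calculation}\label{app:cavity}

\subsection{Notation and standard inequalities}\label{app:tools}

Let $h,h'\sim\mathcal N(0,I_{LQ}/L)$ be independent of each other and of the data. We use four standard inequalities.
\begin{itemize}
\item \emph{Efron--Stein} \citep[Ch.~3]{blm}. If $F$ is a function of independent variables and $F_\mu$ does not depend on the $\mu$th one, then $\Var F\le\sum_\mu\E(F-F_\mu)^2$.
\item \emph{Gaussian Poincar\'e} \citep[Ch.~3]{blm}. For locally Lipschitz $F$, $\Var F(h)\le L^{-1}\E\|\nabla F(h)\|^2$.
\item \emph{Second-order Stein} \citep{bz}. For a Lipschitz vector field $f=f(h)$,
\[
\E\big(h\cdot f-L^{-1}\operatorname{div}f\big)^2\le L^{-1}\E\|f\|^2+L^{-2}\E\|\nabla f\|_F^2 .
\]
\item \emph{Symmetrization and contraction} \citep[Lemma~6.3, Theorem~4.12]{lt}. For independent vectors $a_\mu$, the root mean square of $\sup_{\|v\|\le1}\sum_\mu|a_\mu\cdot v|$ is at most $\sup_{\|v\|\le1}\sum_\mu\E|a_\mu\cdot v|+4(\sum_\mu\E\|a_\mu\|^2)^{1/2}$.
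\end{itemize}

Let $c>0$ be the constant in (H3a), or the value of $\hat k$ in (H3b). Constants $K$ depend neither on $L$ nor on the parameter $\eps\le1$ introduced below. The symbols $K_\eps$, $O(\cdot)$, $o(\cdot)$ and $o_P(\cdot)$ refer to $L\to\infty$ at fixed $\eps$, unless stated otherwise.

Set $w=J/\sqrt L$, $m=\delta/(2\sqrt L)$ and $a_\mu=y_\mu(s^\mu-M)=m+\xi_\mu$. Then $a_\mu\in V$, the vector $m$ is flat, and $\xi_\mu$ is centered with $\|\xi_\mu\|_\infty\le1$. In particular $\|a_\mu\|^2\le KL$ and $\|\E a_\mu a_\mu^\top\|\le K$. The normalized loss is
\[
\cE(w,b)=\frac{\cL}{L}=\frac1L\sum_\mu\big(t_\mu(w,b)\big)_+,\qquad t_\mu(w,b)=\kappa+y_\mu b-a_\mu\cdot w .
\]
It is $K$-Lipschitz in $b$ and $\Gamma$-Lipschitz in $w$, where $\Gamma=\sup_{\|v\|\le1}L^{-1}\sum_\mu|a_\mu\cdot v|$. The fourth inequality gives $\E\Gamma^2\le K$. For $\|w\|^2\le Q$,
\begin{equation}\label{eq:coercive}
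\cE(w,b)\ge|b|/K-\sqrt Q\,\Gamma,\qquad \cE(w,0)\le K+\sqrt Q\,\Gamma .
\end{equation}
Hence $b^\star$ and $\cE^\star=\cE(w^\star,b^\star)$ have bounded second moments.

We write $\ntr B=\lim L^{-1}\tr B$. For sequences of random vectors we write $\langle v,v'\rangle=\lim\E\,v\cdot v'$ and $\|v\|_*^2=\langle v,v\rangle$. For a pair $X=(X_+,X_-)$ of functions of $Z$ we write $\Ea X=\alpha^+\E X_++\alpha^-\E X_-$, and $y$ denotes the pair $(1,-1)$.

\subsection{Energetic and entropic equations}

For $x>0$, define the rounded hinge
\[
e_x(t)=\max_{0\le u\le1}\Big(ut-\frac{xu^2}2\Big)=\frac{t_+^2-(t-x)_+^2}{2x}.
\]
The maximum is attained at $e_x'(t)=\chi(t/x)$, where $\chi(t)=\min(1,t_+)$. Put
\[
T_\pm=\cK_\pm-\sqrt q\,Z,\qquad U_\pm=\chi(T_\pm/x).
\]
Since $\E(k-\sqrt qZ)_+^2=(k^2+q)H(-k/\sqrt q)+k\sqrt{q/2\pi}\,e^{-k^2/2q}$, formula \eqref{eq:Gpm} says that $G_\pm=-2\,\E e_x(T_\pm)$.

For $\eps\ge0$, let $\bar w=A^{-1}(pm+\rho\,C^{1/2}h'+\eps h)$ and consider the system
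\begin{gather}
p=\Ea U,\qquad\rho^2=\Ea U^2,\qquad\hat x\sqrt q=-\Ea[ZU],\qquad\Ea[yU]=0,\label{eq:energetic}\\
n=\|\bar w\|_*^2,\qquad q=\langle\bar w,C\bar w\rangle,\qquad r=2\langle m,\bar w\rangle,\qquad x=\eps+\ntr(A^{-1}C).\label{eq:entropic}
\end{gather}
Explicitly, for $B=f(C)$,
\begin{equation}\label{eq:moments}
\langle\bar w,Bm\rangle=p\langle m,A^{-1}Bm\rangle,\qquad
\langle\bar w,B\bar w\rangle=p^2\langle m,A^{-2}Bm\rangle+\ntr\big((\rho^2C+\eps^2)A^{-2}B\big).
\end{equation}
Set $\hat r=-p/2$ and $\hat q=-\rho^2$. Then \eqref{eq:energetic} expresses the stationarity of $G$ in $r,x,q,b$, in this order. For $\eps=0$ and $n=Q$, \eqref{eq:entropic} expresses its stationarity in $\hat k,\hat x,\hat r,\hat q$.

An \emph{$\eps$-solution} is a solution of \eqref{eq:energetic}--\eqref{eq:entropic} with $x>0$, $\hat x,\rho\ge0$ and
\begin{equation}\label{eq:slack}
\hat k\ge c,\qquad n\le Q,\qquad(\hat k-c)(Q-n)=0 .
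\end{equation}

\begin{lemma}\label{lem:unique}
Let $c>0$ be arbitrary. If the indices $1$ and $2$ denote an $\eps$-solution and a $0$-solution, then $\|\bar w_1-\bar w_2\|_*^2\le K\eps$. There is at most one $0$-solution with $q>0$, and $G$ has at most one regular stationary point.
\end{lemma}

\begin{proof}
Write $\dd X=X_1-X_2$ and $\sigma=\sqrt q$. In any inner product space, for scalars $\theta_1,\theta_2$,
\begin{equation}\label{eq:cs}
\langle\dd(\theta v),\dd v\rangle=\dd(\theta\|v\|)\,\dd\|v\|+(\theta_1+\theta_2)\big(\|v_1\|\|v_2\|-\langle v_1,v_2\rangle\big).
\end{equation}
Subtract the two identities $A\bar w=pm+\rho C^{1/2}h'+\eps h$ and pair the result with $\dd\bar w$. By \eqref{eq:slack}, $\langle\dd(\hat k\bar w),\dd\bar w\rangle\ge c\|\dd\bar w\|_*^2$. Each solution satisfies $\langle C^{1/2}h',\bar w\rangle=\rho(x-\eps)$ with its own $\eps$, and $\rho,n\le K$. Using \eqref{eq:cs} with $v=C^{1/2}\bar w$ and $\theta=\hat x$, we get
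\[
c\|\dd\bar w\|_*^2+\dd(\hat x\sigma)\,\dd\sigma\le\tfrac12\dd p\,\dd r+\dd(x\rho)\,\dd\rho+K\eps .
\]
Next, $U$ is a subgradient of $t\mapsto t_+$ at $T-xU$, so $\Ea[\dd U\,\dd(xU)]\le\Ea[\dd U\,\dd T]$. By \eqref{eq:cs} and \eqref{eq:energetic}, this reads
\[
\dd(x\rho)\,\dd\rho+(x_1+x_2)\big(\rho_1\rho_2-\Ea[U_1U_2]\big)\le-\tfrac12\dd p\,\dd r+\dd(\hat x\sigma)\,\dd\sigma .
\]
Adding the two inequalities gives
\[
c\|\dd\bar w\|_*^2+(x_1+x_2)\big(\rho_1\rho_2-\Ea[U_1U_2]\big)\le K\eps ,
\]
and the second term is nonnegative by Cauchy--Schwarz.

If $\eps=0$, then $q$ and $r$ agree, and $U_1,U_2$ are proportional. If moreover $q>0$, both equal $1$ for very negative $Z$, so $U_1=U_2$. This determines $x,b,p,\rho,\hat x$, and then $\|(A_1-A_2)\bar w_1\|_*=0$ determines $\hat k$. Finally, two regular stationary points are both $0$-solutions for $c=\min(\hat k_1,\hat k_2)$.
\end{proof}

\subsection{Projections of one data point}

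\begin{lemma}\label{lem:data}
Let $\xi$ be any of the $\xi_\mu$, let $w$ be flat, and let $\psi$ be bounded and continuous.
\begin{enumerate}
\item[(a)] If $w^\top Cw\to\sigma^2$, then $\xi\cdot w\to\sigma Z$ in law, and
\[
\big\|\E[\psi(\xi\cdot w)\xi]-\sigma^{-1}\E[Z\psi(\sigma Z)]\,Cw\big\|\to0 .
\]
The coefficient of $Cw$ is read as $0$ if $\sigma=0$.
\item[(b)] $\|\E[\psi(\xi\cdot w)\xi]\|_\infty\to0$.
\item[(c)] If $\|B\|$ is bounded, then $L^{-1}\big(\xi^\top B\xi-\tr(BC)\big)\to0$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Integrating (H2) along the segment from $0$ to $w$ gives
\begin{equation}\label{eq:clt}
\E e^{i\xi\cdot w}-e^{-w^\top Cw/2}\to0 .
\end{equation}
Applied to the multiples of $w$, this proves the convergence in law.

Let $v$ be any sequence of unit vectors. Pass to a subsequence along which $w^\top Cw\to\sigma^2$, $v^\top Cw\to k$ and $(\xi\cdot w,\xi\cdot v)\to(X,Y)$ in law. Second moments are bounded, so $\E[\psi(\xi\cdot w)\,\xi\cdot v]\to\E[\psi(X)Y]$. This limit is $0$ if $\sigma=0$. If $\sigma>0$, then (H2) at $\theta w$ gives
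\[
\E[Ye^{i\theta X}]=i\theta k\,e^{-\theta^2\sigma^2/2}=\frac{k}{\sigma^2}\E[Xe^{i\theta X}]\qquad\text{for all }\theta\in\R .
\]
Thus $\E[Y\mid X]=kX/\sigma^2$, which proves (a). If the $v$ are coordinate vectors, then $|Y|\le1$. Since $X$ is unbounded, this forces $k=0$, which proves (b).

For (c), linearity lets us assume that $B$ is symmetric and $B\succeq0$. In probability, $w=B^{1/2}h$ is flat and $w^\top Cw-L^{-1}\tr(BC)\to0$. Averaging \eqref{eq:clt} over $h$ shows that $\exp\big(-(\xi^\top B\xi-\tr(BC))/2L\big)$ has mean tending to $1$. Replacing $B$ by $2B$ shows the same for its second moment. So it tends to $1$ in probability.
\end{proof}

The sequences in the lemma are arbitrary. We may therefore apply it conditionally to random $w$ or $B$ independent of $\xi$, with hypotheses and conclusions holding in probability.

\subsection{Inserting one sample}

Fix $\eps\in(0,1]$. For a deterministic bias $b_L$, define
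\[
\hat w=\operatorname*{arg\,min}_{w\in\R^{LQ},\ \|w\|^2\le Q}\Big\{\frac1L\sum_\mu e_\eps\big(t_\mu(w,b_L)\big)+\frac c2\|w\|^2-\eps h\cdot w\Big\}.
\]
Write $t_\mu=t_\mu(\hat w,b_L)$ and $u_\mu=\chi(t_\mu/\eps)$. The optimality condition is
\begin{equation}\label{eq:kkt}
\lambda\hat w=\frac1L\sum_\mu u_\mu a_\mu+\eps h,\qquad\lambda\ge c,\qquad(\lambda-c)(Q-\|\hat w\|^2)=0 .
\end{equation}
It gives $\lambda\le c+\Gamma+\|h\|$, so $\E\lambda^2\le K$.

We choose $b_L$ so that
\begin{equation}\label{eq:balance}
\E\sum_\mu y_\mu u_\mu=0,\qquad|b_L|\le K .
\end{equation}
This is possible by the intermediate value theorem. Indeed, the expectation is continuous in $b_L$. For $b_L=\kappa+1+\theta$, Markov's inequality shows that all but at most $L\sqrt Q\,\Gamma/\theta$ samples have $u_\mu=\mathbf 1_{y_\mu=1}$. So the expectation is positive for a large constant $\theta$, and likewise negative at the opposite bias.

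Fix a sample $\mu$ and drop its index. Let $W(h)$ be the minimizer with this sample omitted, and abbreviate $W=W(h)$. The map $W(\cdot)$ is independent of $a$. By strong convexity, $W$ and $\hat w$ are monotone and $(\eps/c)$-Lipschitz functions of $h$. Let $D=\eps^{-1}\nabla W$ where the derivative exists, which is almost everywhere, and $D=0$ elsewhere. Then $\|D\|\le1/c$.

Put $h_\theta=h+\theta a/(\eps L)$. Condition \eqref{eq:kkt} says precisely that $\hat w=W(h_u)$. By Fubini's theorem, almost surely $W$ is differentiable at $h_\theta$ for almost every $\theta$. Hence
\begin{equation}\label{eq:path}
\hat w-W=\frac1L\int_0^uD(h_\theta)\,a\,\dd\theta,\qquad\|\hat w-W\|\le\frac K{\sqrt L}.
\end{equation}
Given the data, and for $\theta\in[0,1]$, the likelihood ratio of $h_\theta$ with respect to $h$ has second moment $\exp(\theta^2\|a\|^2/(\eps^2L))\le K_\eps$. By Cauchy--Schwarz, every measurable $\Phi$, possibly depending on all the data, satisfies
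\begin{equation}\label{eq:shift}
\boxed{\ \E_h\int_0^1|\Phi(h_\theta)|\,\dd\theta\le K_\eps\big(\E_h\Phi(h)^2\big)^{1/2}.\ }
\end{equation}

\begin{lemma}\label{lem:response}
Let $B$ be deterministic with $\|B\|$ bounded, and put $\tau_B=\eps^{-1}\E[h^\top CB\hat w]$.
\begin{enumerate}
\item[(a)] For $v,v'\in\{\hat w,h,m\}$, $\Var(v^\top Bv')=O(1/L)$.
\item[(b)] $\E\big|\xi^\top B(\hat w-W)-u\tau_B\big|\to0$. Also $\tau_I\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $v^\top Bv'=F(\hat w,h)$, with $F$ a polynomial of degree at most two. Given the data, its variance is $O(1/L)$ by the Poincar\'e inequality. Along the path \eqref{eq:path},
\[
F(\hat w,h)-F(W,h)=\frac1L\int_0^u\Phi(h_\theta)\,\dd\theta+O(1/L),\qquad\Phi(h)=\nabla_wF(W(h),h)^\top D(h)\,a .
\]
The error comes from changing the second argument of $\nabla_wF$ from $h$ to $h_\theta$, and is $O(\|a\|^2/L^2)$. Since $a$ is independent of the other factors in $\Phi(h)$, we have $\E\Phi(h)^2=O(1)$. By \eqref{eq:shift}, omitting one sample changes $\E_hF(\hat w,h)$ by $O(1/L)$ in root mean square. Efron--Stein then gives $\Var\E_hF(\hat w,h)=O(1/L)$.

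(b) By \eqref{eq:path}, the quantity to be bounded is $\int_0^u\Phi(h_\theta)\,\dd\theta$, now with the bounded function $\Phi(h)=L^{-1}\xi^\top BD(h)a-\tau_B$. By \eqref{eq:shift}, it suffices to show that $\Phi(h)\to0$ in probability. We have
\[
\frac1L\xi^\top BD(h)a=\frac1L\tr\big(CBD(h)\big)+o_P(1)=\frac1\eps h^\top CBW+o_P(1)=\tau_B+o_P(1).
\]
The first equality is Lemma~\ref{lem:data}(c), since $m$ contributes $O(L^{-1/2})$. The second is the second-order Stein inequality for $f=CBW/\eps$. The third follows from (a) and \eqref{eq:path}.

Finally, Gaussian integration by parts gives $\tau_I=(\eps L)^{-1}\E\tr(C\nabla_h\hat w)$. This is nonnegative because $\hat w$ is monotone in $h$.
\end{proof}

Pass to a subsequence along which $b_L$, $\E\lambda$ and all $\E[v^\top f(C)v']$ converge, for $v,v'\in\{\hat w,h,m\}$ and continuous $f$. A diagonal argument over monomials $f$ achieves this. Define
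\begin{equation}\label{eq:params}
\begin{gathered}
b=\lim b_L,\qquad\hat k=\lim\E\lambda,\qquad\tau=\lim\tau_I,\qquad x=\tau+\eps,\\
n=\langle\hat w,\hat w\rangle,\qquad q=\langle\hat w,C\hat w\rangle,\qquad r=2\langle m,\hat w\rangle .
\end{gathered}
\end{equation}
The relation $u=\chi(t/\eps)$ implies $u=\chi((t+\tau u)/x)$, as one checks for $t\le0$, $0<t<\eps$ and $t\ge\eps$. For a sample of class $\pm$, Lemma~\ref{lem:response} therefore gives
\begin{equation}\label{eq:force}
t+\tau u=\cK_\pm-\xi\cdot W+o_P(1),\qquad u=\psi_\pm(\xi\cdot W)+o_P(1),
\end{equation}
where $\psi_\pm(z)=\chi((\cK_\pm-z)/x)$ is bounded, nonincreasing and $(1/\eps)$-Lipschitz.

\subsection{Flatness of the weights}

\begin{lemma}\label{lem:flat}
Along a further subsequence, $\|\hat w\|_\infty\to0$ in probability.
\end{lemma}

\begin{proof}
Let $S_\eta$ apply $z\mapsto\operatorname{sign}(z)(|z|-\eta)_+$ to each coordinate. This map is $1$-Lipschitz. For $\|w\|^2\le Q$, the vector $S_\eta w$ has at most $Q/\eta^2$ nonzero entries, and for $\eta'\le\eta$
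\[
\|S_\eta w\|_1\le\frac Q\eta,\qquad w\cdot S_\eta w\ge\|S_\eta w\|^2,\qquad\|S_{\eta'}w-S_\eta w\|^2\le\|S_{\eta'}w\|^2-\|S_\eta w\|^2 .
\]
Take a subsequence along which $\omega(\eta)=\lim\E\|S_\eta\hat w\|^2$ exists for $\eta=1,\frac12,\frac13,\dots$ These limits increase to some $\omega_0\le Q$. Choose $\eta_L\to0$ so slowly that $\E\|S_{\eta_L}\hat w\|^2\to\omega_0$. By \eqref{eq:path}, the same limits hold for $W$.

Fix $\eta$ and multiply \eqref{eq:kkt} by $S_\eta\hat w$. Since $\|m\|_\infty+\E\|h\|_\infty\to0$,
\[
c\,\omega(\eta)\le\frac1L\sum_\mu\E[u_\mu\,\xi_\mu\cdot S_\eta\hat w]+o(1).
\]
Consider one term. Put $S=S_\eta W$ and $W^\flat=W-S_{\eta_L}W$. Then $W^\flat$ is flat, and $\E\|W-W^\flat-S\|^2\le\omega_0-\omega(\eta)+o(1)$. By sparsity and \eqref{eq:path}, $\|S_\eta\hat w-S\|_1\le K/(\eta\sqrt L)$. Using \eqref{eq:force}, then the Lipschitz bound on $\psi_\pm$, and then its monotonicity, we obtain
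\begin{align*}
\E[u\,\xi\cdot S_\eta\hat w]&=\E[\psi_\pm(\xi\cdot W)\,\xi\cdot S]+o(1)\\
&\le\E[\psi_\pm(\xi\cdot W^\flat+\xi\cdot S)\,\xi\cdot S]+K_\eps\sqrt{\omega_0-\omega(\eta)}+o(1)\\
&\le\E[\psi_\pm(\xi\cdot W^\flat)\,\xi\cdot S]+K_\eps\sqrt{\omega_0-\omega(\eta)}+o(1).
\end{align*}
The last expectation tends to $0$ by Lemma~\ref{lem:data}(b), because $\|S\|_1\le Q/\eta$. Thus $c\,\omega(\eta)\le K_\eps\sqrt{\omega_0-\omega(\eta)}$, with $K_\eps$ independent of $\eta$. Letting $\eta\to0$ gives $\omega_0=0$. The lemma follows from $\|\hat w\|_\infty\le\eta+\|S_\eta\hat w\|$.
\end{proof}

\subsection{Saddle-point equations in the limit}

Build $T$ and $U$ from the parameters \eqref{eq:params}. Define $p$, $\rho$ and $\hat x$ by the first three equations in \eqref{eq:energetic}, with $\hat x=0$ if $q=0$. Since $U$ is nonincreasing in $Z$, we have $\hat x\ge0$ and $A\succeq cI$.

\begin{lemma}\label{lem:equations}
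These parameters form an $\eps$-solution. For every Lipschitz function $F$ on $\{\pm1\}\times\R\times[0,1]$, in probability,
\begin{equation}\label{eq:lln}
\frac1L\sum_\mu F(y_\mu,t_\mu,u_\mu)\to\Ea F(y,T-\tau U,U).
\end{equation}
\end{lemma}

\begin{proof}
Let $W^\mu$ and $W^{\mu\nu}$ be the minimizers with one and two samples omitted. The difference $W^\mu-W^{\mu\nu}$ is independent of $\xi_\mu$ and has norm at most $K/\sqrt L$, as in \eqref{eq:path}. So $\xi_\mu\cdot W^\mu=\xi_\mu\cdot W^{\mu\nu}+o_P(1)$, and likewise for $\nu$. By Lemmas~\ref{lem:response}(a) and~\ref{lem:flat}, we can apply Lemma~\ref{lem:data}(a) conditionally on $W^{\mu\nu}$. It shows that $\xi_\mu\cdot W^\mu$ and $\xi_\nu\cdot W^\nu$ converge jointly to independent $\mathcal N(0,q)$ variables.

Samples within a class are exchangeable, so \eqref{eq:force} and Chebyshev's inequality give \eqref{eq:lln} for bounded $F$. The general case follows by truncation, since \eqref{eq:path} gives $\E t_\mu^2\le K$. Now \eqref{eq:balance} yields $\Ea[yU]=0$. Also, \eqref{eq:slack} follows from \eqref{eq:kkt}, because $\|\hat w\|^2$ concentrates and $\E\lambda^2\le K$.

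It remains to prove \eqref{eq:entropic}. Let $B=f(C)$ and $v\in\{m,h,\hat w\}$. Put $v_0=W$ if $v=\hat w$, and $v_0=v$ otherwise, so that $(W,v_0)$ is independent of $\xi$. By Lemma~\ref{lem:response}(b) and \eqref{eq:force},
\[
\E[u\,\xi^\top Bv]=\E[\psi_\pm(\xi\cdot W)\,\xi^\top Bv_0]+\mathbf 1_{v=\hat w}\,\tau_B\,\E u^2+o(1).
\]
Evaluate the first term by Lemma~\ref{lem:data}(a) and sum over the samples:
\[
\frac1L\sum_\mu\E[u_\mu\,\xi_\mu^\top Bv]\to-\hat x\langle\hat w,CBv\rangle+\mathbf 1_{v=\hat w}\frac{\rho^2}{\eps}\langle h,CB\hat w\rangle .
\]
Now multiply \eqref{eq:kkt} by $Bv$ and take expectations. By Lemma~\ref{lem:response}(a), the expectations of $\lambda\,\hat w^\top Bv$ and $u_\mu\,m^\top Bv$ factorize in the limit. We get
\[
\langle\hat w,ABv\rangle=p\langle m,Bv\rangle+\eps\langle h,Bv\rangle+\mathbf 1_{v=\hat w}\frac{\rho^2}{\eps}\langle h,CB\hat w\rangle .
\]
Replace $B$ by $A^{-1}B$, and take $v=m$, $h$, $\hat w$ in turn:
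\begin{align*}
\langle\hat w,Bm\rangle&=p\langle m,A^{-1}Bm\rangle,\\
\langle\hat w,Bh\rangle&=\eps\,\ntr(A^{-1}B),\\
\langle\hat w,B\hat w\rangle&=p^2\langle m,A^{-2}Bm\rangle+\ntr\big((\rho^2C+\eps^2)A^{-2}B\big).
\end{align*}
The first and third lines match \eqref{eq:moments}, so they give the equations for $r$, $n$ and $q$. The second line with $B=C$ gives the equation for $x$.
\end{proof}

\section{Details on the training and generalization metrics}\label{app:metrics}

We now prove Proposition~\ref{prop:main}. The regular stationary point is unique by Lemma~\ref{lem:unique}. It therefore suffices to find, inside any subsequence of $L$, a further subsequence along which the conclusions hold. By a diagonal argument, we may assume that the results of Appendix~\ref{app:cavity} hold for all $\eps=1,\frac12,\frac13,\dots$ at once.

\subsection{Removing the perturbation}\label{app:remove}

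For $u=\chi(t/\eps)$ and every real $t'$,
\[
t'_+-t_+\ge u(t'-t)+u(1-u)|t'-t|-\eps .
\]
For $u\in\{0,1\}$ this follows from convexity. Otherwise $0<t<\eps$, and it follows from $t'_+\ge(t'-t)_+$ and $z_+\ge uz+u(1-u)|z|$.

Put $R(w,b)=\cE(w,b)+\frac c2\|w\|^2$ and $t_\mu^\star=t_\mu(w^\star,b^\star)$. Sum the inequality over the samples. Then use \eqref{eq:kkt}, together with its consequence $(\lambda-c)\,\hat w\cdot(\hat w-w^\star)\ge0$. This gives
\begin{multline*}
R(w^\star,b^\star)-R(\hat w,b_L)\ge\frac c2\|w^\star-\hat w\|^2+\frac1L\sum_\mu u_\mu(1-u_\mu)|t_\mu^\star-t_\mu|\\
+\frac{b^\star-b_L}{L}\sum_\mu y_\mu u_\mu-K\eps(1+\|h\|).
\end{multline*}
The third term on the right is $o_P(1)$, by \eqref{eq:lln} and the tightness of $b^\star$. Also $\|h\|^2\to Q$ in probability. Hence
\begin{equation}\label{eq:gap}
\frac c2\|w^\star-\hat w\|^2+\frac1L\sum_\mu u_\mu(1-u_\mu)|t_\mu^\star-t_\mu|\le R(w^\star,b^\star)-R(\hat w,b_L)+K\eps+o_P(1).
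\end{equation}

\paragraph{The stationary point.}
We claim that the $\eps$-solutions of Lemma~\ref{lem:equations} satisfy $n\to Q$ and $\liminf q>0$ as $\eps\to0$. Under (H3b), this follows from Lemma~\ref{lem:unique}. Under (H3a), the minimizer provided there also minimizes $R$ over $\|w\|^2\le Q$ and $b\in\R$. So \eqref{eq:gap} gives $\|w^\star-\hat w\|^2\le K\eps+o_P(1)$, and the claim follows again.

The parameters $b,r,q,\hat k,p,\rho$ are bounded uniformly in $\eps$. By the claim, so is $\hat x\le K/\sqrt q$ for small $\eps$. Since $\ntr\,C>0$, the parameter $x=\eps+\ntr(A^{-1}C)$ then stays in a compact subset of $(0,\infty)$. Thus, along a sequence $\eps\to0$, the $\eps$-solutions converge to a $0$-solution with $n=Q$ and $q,x>0$. It has $\hat x=-\Ea[ZU]/\sqrt q>0$, so it is a regular stationary point. From now on, $b,r,q,x,T,U$ and the other parameters refer to this point.

\paragraph{Order parameters.}
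Let $\eps=\eps_L$ tend to $0$ along that sequence, so slowly that \eqref{eq:gap} and the limits of Appendix~\ref{app:cavity} persist. Then $b_L\to b$ and, in probability,
\begin{gather*}
\|\hat w\|^2\to Q,\qquad\hat w^\top C\hat w\to q,\qquad2m\cdot\hat w\to r,\qquad\|\hat w\|_\infty\to0,\\
\cE(\hat w,b_L)\to\Ea(T-xU)_+,\qquad\frac1L\sum_\mu u_\mu(1-u_\mu)\to\Ea[U(1-U)]>0 .
\end{gather*}
By \eqref{eq:kkt}, the distance from $\hat w$ to $V$ is at most $\eps\|h\|/c$. So $\hat w$ is within $o_P(1)$ of $\mathcal S/\sqrt L$. By the Lipschitz bound on $\cE$, every solution of \eqref{eq:erm} therefore satisfies $R(w^\star,b^\star)\le R(\hat w,b_L)+o_P(1)$.

Both terms on the left of \eqref{eq:gap} thus tend to $0$ in probability. The first gives $\|w^\star-\hat w\|\to0$. The second is at least
\[
|b^\star-b_L|\,\frac1L\sum_\mu u_\mu(1-u_\mu)-\Gamma\|w^\star-\hat w\| ,
\]
so $b^\star\to b$. This proves (i). It also shows that $\|w^\star\|_\infty\to0$ and $\cE^\star\to\Ea(T-xU)_+$ in probability.

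\subsection{Test scores}

A fresh point of class $\pm$ has score $\Delta^\pm=\pm(\xi+m)\cdot w^\star-b^\star$, with $\xi$ independent of the training set. By (i) and Lemma~\ref{lem:data}(a), its conditional law converges in probability to $\mathcal N(\pm r/2-b,q)$. By (i), its conditional second moment converges to that of the limit, which gives uniform integrability for test functions of quadratic growth. The limit has a density, so the discontinuities of $g$ carry no mass. This proves (ii).

\subsection{Training loss and partition function}

Pairing $A\bar w=pm+\rho C^{1/2}h'$ with $\bar w$ gives $Q\hat k+\hat xq=pr/2+\rho^2x$. The remaining four terms of \eqref{eq:GS} equal $-\rho^2x$, $-pr$, $pr/2$ and $\rho^2x$. Hence $G_S=\rho^2x$, and
\[
\extr G=x\,\Ea U^2-2\,\Ea\big[UT-xU^2/2\big]=-2\,\Ea[U(T-xU)]=-2\,\Ea(T-xU)_+<0 .
\]
So $\cE^\star\to-\frac12\extr G$ in probability. The convergence also holds in mean, by \eqref{eq:coercive}.

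Let $\beta\ge2$. By the volume bound on covering numbers, a cap of radius $1/\beta$ in $\mathcal S/\sqrt L$ has measure at least $(K\beta)^{-LQ}$. For a lower bound on $\Omega$, restrict the integral to $\|w-w^\star\|\le1/\beta$ and $|b-b^\star|\le1/\beta$. For an upper bound, use $\beta L\cE\ge(\beta L-1)\cE^\star+\cE$ and \eqref{eq:coercive}. Together these give
\[
(K\beta)^{-LQ-1}e^{-L(\Gamma+K)}\le\Omega\,e^{\beta L\cE^\star}\le Ke^{\cE^\star+\sqrt Q\,\Gamma}.
\]
Therefore $\E\big|(\beta L)^{-1}\log\Omega+\cE^\star\big|\le K\beta^{-1}\log\beta$, uniformly in $L$. This proves (iii) and completes the proof of Proposition~\ref{prop:main}.\qed

\subsection{SVM}\label{app:svm}

Suppose that the spherical constraint is replaced by a penalty $\frac c2\|J\|^2$, so that training minimizes $R$. Assume that \eqref{eq:energetic}--\eqref{eq:entropic}, with $\eps=0$, $\hat k=c$ and $n$ free, have a solution with $q,x>0$. Run the proof on a ball whose squared radius is any constant larger than $n$, in place of $Q$. As in Appendix~\ref{app:remove}, Lemma~\ref{lem:unique} makes the $\eps$-solutions converge to the given solution. Inequality \eqref{eq:gap} then puts every minimizer of $R$ on the ball within $o_P(1)$ of $(\hat w,b_L)$. With probability tending to one these minimizers are interior, so they are the unconstrained minimizers. Conclusions (i) and (ii) follow as before.

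\section{Details on the cumulant hypothesis}\label{app:cumulants}

This appendix is not used in the proof.

\paragraph{Relation to the replica truncation.}
Suppose that $\phi_\pm(w)-e^{-w^\top Cw/2}\to0$ uniformly on bounded sets. Both functions have Hessians of bounded operator norm. Taylor's formula then shows that the difference of their gradients also tends to $0$ uniformly on bounded sets, so (H2) holds.

For one-hot data some restriction on $w$ is unavoidable. By (H1), there is a coordinate $j$ with $C_{jj}$ bounded below. For $w$ equal to $2\pi$ times the $j$th basis vector, $|\phi_\pm(w)|=1$, while $e^{-w^\top Cw/2}$ stays away from $1$.

\paragraph{Summable cumulants.}
Suppose that, in each class and for every $k\ge3$,
\[
\sup_L\ \max_{j_1}\sum_{j_2,\dots,j_k}\big|\cum(\xi_{j_1},\dots,\xi_{j_k})\big|=K_k<\infty ,
\]
where the indices run over the $LQ$ coordinates. This holds if the sites have a dependency graph of bounded degree, since a joint cumulant vanishes unless its sites form a connected set.

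Let $w$ be flat and $v$ bounded. By the Schur test, the joint cumulant of $\xi\cdot v$ and $k-1$ copies of $\xi\cdot w$ is at most $K_k\|v\|\|w\|\|w\|_\infty^{k-2}$ in absolute value, which tends to $0$. This includes the case $v=w$. Hence every moment $\E[(\xi\cdot v)(\xi\cdot w)^k]$ differs by $o(1)$ from its value under $\mathcal N(0,C)$.

Now expand the exponential in $\E[(\xi\cdot v)e^{i\xi\cdot w}]$ up to order $k-1$. The remainder is at most $K(\E(\xi\cdot w)^{2k})^{1/2}/k!$, and its limit superior is at most $K^k\sqrt{(2k-1)!!}/k!$. The same bound holds under $\mathcal N(0,C)$, and it tends to $0$ as $k\to\infty$. Since $v$ was an arbitrary bounded sequence, (H2) follows.

\end{document}
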